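# An EPTAS for Scheduling Fork-Join Task Graphs to Related Processors, Nearly Optimal under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fork-join task graphs with communication delays are a basic model of parallel computation. For uniformly related processors, Wang and Sinnen gave an approximation scheme with a running time exponent of order $\epsilon^{-4}\log^2(1/\epsilon)\log(s_{max}/s_{min})$, where $s_{max}/s_{min}$ is the ratio of the processor speeds. We remove the dependence on this ratio and determine the right power of $1/\epsilon$. For any number of processors and arbitrary speeds, we give a deterministic $(1+\epsilon)$-approximation that runs in time $2^{O(\epsilon^{-2}\log^2(1/\epsilon))}+|I|^{O(1)}$, where $|I|$ is the input length. Unless the Exponential Time Hypothesis (ETH) fails, no scheme runs in time $2^{o(\epsilon^{-2})}|I|^{O(1)}$, even if all speeds are within a factor of $1.001$. Both results also hold for independent tasks with release times and delivery times.

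## 1 Introduction

In a fork-join computation, a source task distributes data to independent branch tasks, and a sink task collects their results. Sending data between processors takes time. A scheduler must therefore balance the load while also respecting a separate time window for each branch task. Minimising the schedule length (makespan) is strongly NP-hard, so it is natural to ask for an efficient polynomial time approximation scheme (EPTAS). This is a $(1+\epsilon)$-approximation with running time $f(1/\epsilon)|I|^{O(1)}$.

An EPTAS is known for homogeneous processors [13]. For processors of different speeds, Wang and Sinnen [16] obtain the running time
$$2^{O(\epsilon^{-4}\log^2(1/\epsilon)\log(s_{max}/s_{min}))}\,O(\log^2N)+O(N\log N)$$
on instances of size $N$. This bound is not polynomial when the speed ratio is unrestricted.

We give an EPTAS for arbitrary speeds with exponent $O(\epsilon^{-2}\log^2(1/\epsilon))$ (Theorem 1). Under ETH, this is optimal up to the factor $\log^2(1/\epsilon)$ (Theorem 2). Our improvement concerns $\epsilon$ and the speeds. We do not optimise the polynomial term, which is larger than in [16].

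There are two obstacles. First, tasks left over by rounding cannot simply be put on the fastest processor, which may be running one long task throughout their windows. We instead guess, for each point of a time grid, the fastest processor that is between tasks there. Second, the usual rounding leaves about $\epsilon^{-3}$ task categories at every scale of speeds. We arrange our program so that only about $\epsilon^{-2}$ constraints must hold exactly besides flow conservation, and only about $\epsilon^{-2}$ link the slower speeds to the faster ones. We then give a rounding algorithm for such programs.

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 presents the EPTAS, using the rounding algorithm of Section 5. Section 6 proves the lower bound.

## 2 Problem Definition

### 2.1 Task Graph and System Model

We use the model of [16]. The task set $J$ consists of a source, a sink and at least one branch task. Task $j$ has processing cost $p_j\ge0$, which is positive for branch tasks. A branch task also has communication costs $\gamma_j^{in},\gamma_j^{out}\ge0$. Processor $m\in M$ has speed $s_m>0$ and needs time $p_j/s_m$ for task $j$.

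Tasks and processors are listed explicitly, and all numbers are rationals in binary. We put $N=|J|+|M|$.

### 2.2 Schedule

Every task runs once, without interruption, and each processor runs one task at a time. Start times are nonnegative reals. Branch task $j$ starts at least $\gamma_j^{in}$ after the source ends, and it ends at least $\gamma_j^{out}$ before the sink starts. A delay is waived when the two tasks share a processor.

The processors of the source and the sink are *local*, and the others are *remote*. The objective is the completion time of the sink.

### 2.3 Scheduling with Release Times and Delivery Times

Without source, sink and local processors, the costs $\gamma_j^{in}$ and $\gamma_j^{out}$ become a release time $r_j$ and a delivery time $q_j$. The objective is then $\max_j(C_j+q_j)$, where $C_j$ is the completion time of $j$. This is $Q|r_j|L_{max}$ with due dates $-q_j\le0$, the usual form in which multiplicative guarantees are meaningful.

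### 2.4 Source and Sink Allocation

We try all $|M|^2$ allocations of source and sink. For each one it suffices to approximate the *span*, the time from the end of the source to the start of the sink.

**Proposition 1.** *Let $K\ge18$ be an integer. Suppose that, given an allocation and a number $T$, we can find a schedule of span at most $(1+18/K)T$ whenever span $T$ is achievable. Then $O(|M|^2NK)$ calls give a $(1+20/K)$-approximation.*

*Proof.* For each branch task, minimise the sum of its processing time and its delays over all processors. Let $T_0$ be the largest of these minima. The optimal span is at least $T_0$. It is at most $NT_0$, since each task can be given its own period of length $T_0$. Try $T=(1+h/K)T_0$ for $0\le h\le NK$ and keep the best schedule. ∎

**Table 1.** Summary of results, for $Q|fork\text{-}join,c_{ij}|C_{max}$ and for the problem of Section 2.3.

| Result | Exponent of the running time | Speeds | Where |
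|---|---|---|---|
| Earlier scheme | $O(\epsilon^{-4}\log^2\frac1\epsilon\log\frac{s_{max}}{s_{min}})$ | ratio is a parameter | [16] |
| EPTAS | $O(\epsilon^{-2}\log^2\frac1\epsilon)$ | arbitrary | Section 4 |
| Lower bound under ETH | not $o(\epsilon^{-2})$ | ratio at most $1.001$ | Section 6 |

## 3 Related Work

Hall and Shmoys [8] gave a PTAS for release and delivery times on identical processors. Jansen, Sinnen and Wang [13] gave an EPTAS for fork-join graphs on identical processors. Its configuration program, which [16] extends, distinguishes on the order of $\epsilon^{-3}\log(1/\epsilon)$ task categories. We keep their use of rounded delays, placeholders for small tasks, and configurations.

Without delays, Hochbaum and Shmoys [9] gave a PTAS for related processors by sweeping through the speeds. Jansen [11] gave an EPTAS in which rounding errors are passed to faster processors. We use both ideas. The exponent for that problem was recently lowered to $O(\epsilon^{-1}\log(1/\epsilon))$ [12], and Chen, Jansen and Zhang [3] showed that ETH excludes $O(\epsilon^{-1+\delta})$ for every $\delta>0$. Theorem 2 thus separates our problem from the one without delays. Epstein and Levin [6] gave an EPTAS with release times on related processors for a different objective, total weighted completion time. We know of no earlier EPTAS for our two problems with arbitrary speeds.

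Bienstock and Muñoz [2] approximate programs of small treewidth by discretising the variables. Our Lemma 6 is related, but it satisfies all linear constraints exactly. It uses approximately largest simplices, as in Lenstra [15] and in the barycentric spanners of Awerbuch and Kleinberg [1]. Section 5 also uses the subset-sum counting argument of Eisenbrand and Shmonin [5]. The grouping in Section 6 is in the style of Cygan et al. [4].

## 4 Efficient Polynomial Time Approximation Scheme

We construct the procedure required by Proposition 1. Let $K=\max(K_0,\lceil20/\epsilon\rceil)$ for a sufficiently large absolute constant $K_0\ge50$, and scale time so that $T=K$. We need a schedule of span at most $K+18$. Put
$$Q=K+\lceil\log_2N\rceil,\qquad d=Q^8,\qquad E=d^6,\qquad G=d^{10}.$$

We simplify the instance, describe it by a flow with additional constraints, round that flow, and repair the resulting schedule. To *guess* an object means to try all possibilities and keep the best schedule found.

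### 4.1 Flow Programs

A *flow program* with integer parameters $d\ge2$, $1\le w\le d$ and $U\ge1$ is a system of rational linear constraints on nonnegative variables. It defines a bounded polyhedron $P$ and has the following structure.

- The variables form a sequence of at most $d$ *blocks*. A constraint *crosses* the cut between two consecutive blocks if it has variables on both sides. At most $w$ constraints cross any cut.
- Some variables, at most $w$ per block, are the arcs of a directed multigraph. The graph has a root, and at most $d$ nodes and arcs in total. The system includes the *flow equations*: every other node $\nu$ has net outflow $n_\nu$, a given nonnegative integer.
- The system includes at most $w$ *side equations* $Ax=\alpha$ on the arc variables, with integer data. Each column of $A$ has $\ell_1$-norm at most 2, and it is zero unless its arc is incident with the root.
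- Some arcs are *rigid*. Each block has an explicit list of allowed vectors for its rigid arcs, with entries in $\{0,\dots,U\}$. The lists are not part of the definition of $P$.

An *exact flow* is a nonnegative integer vector on the arcs that satisfies the flow equations, the side equations and the lists.

**Proposition 2.** *Suppose that the arc variables of some point of $P$ form an exact flow. Then we can find an exact flow $\hat x$ and a point $x\in P$ with $|\hat x_e-x_e|\le d^6$ for every arc $e$. The time is $(dU)^{O(w)}$ times a polynomial in the size of the program.*

The proof is in Section 5.

### 4.2 Simplifications

Round branch costs down, and speeds up, to integer powers of $1+1/K$. Costs and speeds are the rounded ones unless we call them *true*. The integers $0,\dots,K$ are *ticks*. Branch task $j$ has *type* $(p_j,a_j,b_j)$, where
$$a_j=\min(\lfloor\gamma_j^{in}\rfloor,K+1),\qquad b_j=\max(K-\lfloor\gamma_j^{out}\rfloor,-1).$$
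Its *window* is $[a_j,b_j]$, with $a_j$ replaced by 0 on the source's processor and $b_j$ replaced by $K$ on the sink's.

We describe the work of a processor by a *walk*. This is a sequence of *steps* $(t_0,t_1),\dots,(t_{l-1},t_l)$ between ticks $0=t_0\le\dots\le t_l=K$. The walk *visits* these ticks, and a step $(t,t)$ is a *loop*. A step may carry tasks whose windows contain it. Unless stated otherwise, its *duration* is their total processing time.

A sequence of steps has *excess at most $c$* if every consecutive part of it, from tick $t$ to tick $t'$, has total duration at most $t'-t+c$. Excess bounds add under concatenation. Inserting loops raises the excess by at most their total duration.

**Lemma 1.**
*(a) If span $K$ is achievable, there are walks of excess at most 2 that carry all branch tasks. On a processor of speed $s$, the total cost is at most $Ks$, each task of cost $p$ has its own step $(t,t+\lfloor p/s\rfloor)$, and all other steps are idle steps $(t,t+1)$.*

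*(b) Walks that carry all branch tasks and have excess at most $c$ in true durations give a schedule of span at most $K+c+2$.*

*Proof.* (a) Measure time from the end of the source. Give a task that starts at time $\sigma$ the step $(\lfloor\sigma\rfloor,\lfloor\sigma\rfloor+\lfloor p/s\rfloor)$, and fill the gaps with idle steps. The step lies in the task's window. The task starts no earlier than its step, and it ends less than 2 after its step ends.

(b) Start each step $(t,t')$ at time $t+1$ or when the previous step ends, whichever is later. By the excess bound, it ends by $t'+1+c$. Each relevant delay was rounded by less than 1. ∎

We next bound the number of speeds. Let $m_1$ be a fastest remote processor. For as long as possible, let $m_{h+1}$ be a fastest remote processor of speed at most $s_{m_h}/(NK)$. If $m_{K+2}$ exists, delete all remote processors of speed at most $s_{m_{K+2}}/(NK)$. This leaves $O(K^2\log(NK))$ distinct speeds.

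**Lemma 2.** *If span $K$ is achievable, the remaining processors have walks that carry all branch tasks, with steps as in Lemma 1(a) and excess at most 3.*

*Proof.* Assume that $m_{K+2}$ exists. Let $X_h$ be the set of ticks visited by at least one of $m_1,\dots,m_h$. These sets are nonempty and nested, so $X_h=X_{h+1}$ for some $h\le K+1$.

Move each task of $m_{h+1}$, as a loop at its first tick, to one of $m_1,\dots,m_h$ that visits this tick. These loops have total duration at most $1/N$. Now give $m_{h+1}$ an idle walk, and move all tasks of deleted processors to it in the same way. Their total duration is less than 1. ∎

The remaining remote processors form one *family*, and each local processor is a family by itself. A *class* consists of the processors of one speed in one family. Class $i$ has speed $s_i$ and $n_i$ processors. Within a family, classes are ordered by increasing speed.

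A cost $p$ is *small* for class $i$ if $p\le s_i/G$, and *big* if $s_i/G<p\le Ks_i$. Each class has $O(K\log G)$ big costs. Class $i$ has three kinds of steps:

- a *slot* $(t,t+\lfloor p/s_i\rfloor)$ of duration $p/s_i$, for one task of big cost $p$;
- a *container*, which is a loop of duration $K/G$ for small tasks;
- an idle step $(t,t+1)$ of duration 0.

A *configuration* is a walk of such steps with excess at most 4. It has at most $\Lambda=2KG$ steps. We identify it with its vector of step counts. This vector determines the walk up to the order of the loops at each tick, and that order does not affect the excess. So all configurations can be listed in time $G^{O(K^2\log G)}$.

In the walks of Lemma 2, replace the small tasks at each tick by the fewest containers of at least the same total duration. This adds at most $(K+1)K/G\le1$ to the excess. Every processor now has a configuration. We call this the *reference solution*.

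### 4.3 Formulation

**Stations.** A *station* is a pair $(i,t)$ of a class and a tick. For each family and tick $t$, guess the highest speed $s^*$ in that family that visits $t$ in the reference solution, with $s^*=0$ if there is none. A station $(i,t)$ of this family is

- *closed* if $s_i>s^*$;
- *hard* if $s^*/G^2<s_i\le s^*$;
- *soft* if $s_i\le s^*/G^2$.

There are $O(K^2\log G)$ hard stations. Guess which of them are visited by at least $G^2$ processors. These are *busy*, and the other hard stations are *rare*. From now on we exclude all steps with a closed endpoint.

**Graph.** Call a cost, or a type with that cost, *visible* if the cost is big for some class. Besides the root, the graph has the following nodes.

- A *type node* $\tau=(p,a,b)$ for each visible $p$, $0\le a\le K+1$ and $-1\le b\le K$. Its supply $n_\tau$ is the number of tasks of that type.
- A *local node* of supply 0 for each slot of a local class.

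If $a<b$, there are arcs from $(p,a,b)$ to $(p,a+1,b)$ and to $(p,a,b-1)$. There is also an arc from $(p,a,b)$ to the local node of each slot for cost $p$ that lies in its window on that local processor.

Steps are represented by arcs into the root. A remote slot $(t,t')$ for cost $p$ starts at node $(p,t,t')$, and a local slot starts at its local node. Containers and idle steps are arcs from the root to itself. Every step has a rigid arc. If neither endpoint is rare, it also has a parallel *flexible* arc. Write $\ell_i$ and $h_i$ for the vectors of rigid and flexible variables of class $i$.

Small tasks are handled by volume. Station $(i,t)$ *accepts* a type $\tau$ of cost $p_\tau$ if three conditions hold:

- the station is not closed;
- $t$ lies in the window of $\tau$ on class $i$;
- $i$ is the slowest class of its family for which $p_\tau$ is small.

At most $3(K+1)$ stations accept any type. For each accepting station we introduce a variable $y_{\tau,i,t}$, whether or not $\tau$ is visible. Each type node that some station accepts gets a *discard arc* to the root, with variable $x_\tau$.

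**Constraints.** We impose the flow equations, the bound $U=G^5$ on rigid variables, and the following constraints.

Flexible steps come from fractional configurations. If $\mathcal C_i$ is the set of configurations of class $i$ that avoid rare stations, then
$$h_i=\sum_{C\in\mathcal C_i}\lambda_{i,C}\,C.\tag{1}$$

Each processor passes each time cut once:
$$\sum_{\text{steps }e=(t',t''):\ t'\le t<t''}(\ell_i+h_i)_e=n_i\qquad(0\le t<K).\tag{2}$$

Busy stations have many visitors. Let $\mathrm{vis}_t$ sum a vector over the non-loop steps leaving $t$, or entering $t$ if $t=K$. Then
$$\mathrm{vis}_t(\ell_i+h_i)\ge G^2\qquad\text{for busy }(i,t).\tag{3}$$

Small tasks are sent to stations:
$$\sum_{(i,t)}y_{\tau,i,t}=\begin{cases}x_\tau&\text{if }\tau\text{ has a discard arc},\\ n_\tau&\text{if }\tau\text{ is an invisible type with }n_\tau>0\text{ tasks}.\end{cases}\tag{4}$$
Invisible types that have no tasks are omitted.

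Their volume fills containers or is passed to faster classes. Let $u_{i,t}$ be the sum of the container variables at $(i,t)$, and let $c_{i,t}\ge0$ be new variables. Then
$$c_{i,t}\ge c_{i-1,t}+\sum_\tau p_\tau y_{\tau,i,t}-\frac{Ks_i}{G}\,u_{i,t}.\tag{5}$$
Here $c$ is zero before the first class and at the last class of each family.

The side equations are the equations (2) at hard stations. Within a class, each column of these equations has consecutive ones. Subtracting from each equation the preceding one gives an equivalent system with columns of $\ell_1$-norm at most 2.

The list for $\ell_i$ consists of the sums of at most $\min(n_i,G^3)$ configurations that together visit every tick at which $s^*=s_i$. It can be computed by repeated addition in time $G^{O(K^2\log G)}$.

**Lemma 3.** *This is a flow program with parameters $d$, $U=G^5$ and $w=O(K^2\log G)$.*

*Proof.* All variables are bounded. There are $O(K^3\log(NK)\log G)$ visible costs, each with $O(K^3)$ nodes and arcs. So the graph has size $O(Q^7\log Q)\le d$. The numbers of stations and of the blocks defined below are also at most $d$.

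Each class is a block containing its variables $\ell,h,\lambda,c$. List the remote classes by increasing speed, and put the local ones at the very end.

The type nodes $(p,a,b)$ with $b-a=L$ form the *layer* $(p,L)$. Its block contains the $O(K^2)$ arcs leaving these nodes that are not step arcs, together with the $y$-variables of these types. Place this block in the gap just before the first remote class with $p/s_i\le1/G$ or $p/s_i<L$. If there is no such class, use the gap after the last remote class. Within a gap, sort by $p$ and then by decreasing $L$.

All $y$-variables of an invisible type go into the block of the slowest remote class for which it is small, or into the last block if there is none.

Constraints (1)–(4) lie within single blocks. There are $O(K^2\log G)$ local nodes and local constraints (5), so these may cross every cut. Consider the other constraints at a cut in the gap before remote class $i$.

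For fixed $p$, the layers appear by decreasing $L$. A remote class with slots starting in layer $(p,L)$ lies after block $(p,L+1)$ and before block $(p,L)$. Hence at most one layer of each cost has crossing flow equations. Such a cost is big for class $i-1$ or class $i$, or it is the one cost whose layers are being listed at the cut. This gives $O(K^2\log G)$ equations.

If (5) crosses the cut for a remote class $i'>i$, then some cost satisfies $s_{i'-1}/G<p\le Ks_i$. This leaves $O(K\log G)$ classes, each with $K+1$ constraints. For the class $i$ itself there are $K+1$ more. Cuts after the last remote class are handled in the same way. ∎

**Lemma 4.** *For the correct guesses, the arc variables of some point of $P$ form an exact flow.*

*Proof.* In the reference solution, declare rigid all processors that visit a rare station. For each family and tick with $s^*>0$, also declare rigid one visitor of speed $s^*$. A class has at most $(K+1)(G^2+1)\le G^3$ rigid processors. Their configurations define $\ell_i$, and the others define $h_i$ and $\lambda$.

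Route each big task from its type node to its slot. This is possible because the slot lies in its window. Route each small task of visible type along its discard arc.

Count each small task in $y$ at the accepting station that has its tick and family. Let $c_{i,t}$ be the cost of the small tasks at tick $t$ that are counted in classes up to $i$ but run in later classes of the family. All constraints then hold. ∎

### 4.4 Constructing the Schedule

**Lemma 5.** *An exact flow $\hat x$ that is within $E$ of a point $x\in P$ on every arc yields a schedule of span at most $K+18$.*

*Proof.* We assign tasks to steps, arrange most steps into walks, and put the rest on fast processors.

*Assigning tasks.* Apart from its loops at the root, the graph is acyclic. So $\hat x$ decomposes into these loops and one path for each visible task. Windows only shrink along a path. Each task therefore reaches a slot in its window, or the discard arc of a type with a smaller or equal window. In the second case we treat it as a task of that type.

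Send up to $\lfloor y_{\tau,i,t}\rfloor$ of the discarded or invisible tasks of type $\tau$ to station $(i,t)$. By (4), at most $E+3(K+1)\le2E$ tasks of each type remain. Call them *surplus* tasks.

At every station that is not closed, add $2E$ *extra* containers to those of $\hat x$. There are now at least $u_{i,t}$ containers there. For each family and tick, go through the classes from slow to fast. Fill each container with waiting tasks until its content reaches $Ks_i/G$ or no task is waiting. By (5) and induction, at most $c_{i,t}$ cost is waiting after class $i$, so every task that was sent is packed. A container holds cost at most $(K+1)s_i/G$.

*Intact configurations.* Fix a class $i$. The vector $\hat\ell_i$ is a sum of at most $n_i$ configurations, and we keep all of these. By Carathéodory's theorem, we may assume that at most $d$ of the $\lambda_{i,C}$ are positive. Take $\lfloor\lambda_{i,C}\rfloor$ copies of each $C$.

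Delete at most $dE$ of these copies so that their sum is at most $\hat h_i$. By (2), deleting at most $dE$ more leaves at most $n_i$ configurations in total. Call the remaining configurations, rigid or not, *intact*. Let $\mu\ge0$ be the number of processors of the class without one.

Let $f\ge0$ count the steps of $\hat h_i$ that are in no intact configuration. We lost configurations of total weight at most $3dE$. Hence
$$\|f\|_1\le dE+3dE\Lambda\le d^8G.$$
By (3), every busy station is visited by at least $G^2-4dE\ge2\|f\|_1$ intact configurations.

*Inserting leftover steps.* Drop the idle steps of $f$, and set aside its steps with a soft endpoint. Both endpoints of every remaining step are busy.

At a hard tick $t<K$, equation (2) holds exactly for $\hat x$. So exactly $\mu$ steps of $f$ pass from a tick at most $t$ to a tick above $t$. View the remaining non-loop steps as half-open intervals. Each left endpoint is hard, so it lies in at most $\mu$ intervals. Greedy interval colouring therefore splits the intervals into at most $\mu$ chains of disjoint intervals.

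Complete each chain to a walk $e_1,\dots,e_l$ by filling each gap with a single empty step. Its intermediate ticks $t_1,\dots,t_{l-1}$ are busy. For each $t_h$, take a previously unused intact configuration that visits $t_h$, and cut it there into a prefix $A_h$ and a suffix $B_h$. Replace these $l-1$ configurations by the $l$ walks
$$e_1B_1,\quad A_1e_2B_2,\quad\dots,\quad A_{l-1}e_l.$$
For $l=1$ this is just $e_1$. Each chain needs one of the $\mu$ free processors.

Insert each remaining loop into its own unused intact configuration that visits its tick. In total we use at most $2\|f\|_1$ intact configurations, so a suitable one is always available. A single step has excess at most 1. Every resulting walk thus has excess at most $4+1+4=9$.

*Using the fast processors.* For each family and tick with $s^*>0$, the lists guarantee a visitor of speed $s^*$. The operations above preserve the set of ticks visited by the intact configurations of each class. Choose such a visitor and call it the *anchor* of that family and tick. Insert the remaining tasks as loops on anchors, as follows.

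- A step that was set aside goes to the anchor of a soft endpoint. There are at most $d^9G$ such steps, and each takes time at most $K/G^2$ there.
- An extra container goes to the anchor of its station. There are at most $2dE$ of them, and each takes time at most $(K+1)/G$.
- A surplus task goes to the anchor of a station that accepts its type. It is small there. The distinct costs at most $s/G$ sum to at most $(K+1)s/G$. So any one processor receives surplus tasks of total duration at most $2E(K+2)^3/G$.

Every task is placed within its window. Each of the three groups adds at most 1 to any walk, so the excess is at most 12.

The rounding of costs, the rounding of speeds and the overfilling of containers together increase durations by a factor of at most $(1+1/K)^3$. In true durations the excess is therefore at most
$$12+\big((1+1/K)^3-1\big)(K+12)\le16.$$
Lemma 1(b) completes the proof. ∎

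**Theorem 1.** *For $0<\epsilon\le1/2$, there is a deterministic $(1+\epsilon)$-approximation for $Q|fork\text{-}join,c_{ij}|C_{max}$ with running time*
$$2^{O(\epsilon^{-2}\log^2(1/\epsilon))}+|I|^{O(1)}.$$
*The number of processors and their speeds are arbitrary. The same holds for minimising $\max_j(C_j+q_j)$ with release times.*

*Proof.* The guarantee follows from Propositions 1 and 2 and Lemmas 3–5. For the second problem, omit the local processors.

There are $d^{O(K)}2^{O(w)}$ guesses for the stations, and each program has size $G^{O(w)}|I|^{O(1)}$. The total time is thus $2^{O(K^2\log^2Q)}|I|^{O(1)}$.

If $\log_2N\le K^3$, then $\log Q=O(\log K)$. Otherwise $K^2\log^2Q=O(\log N)$. In both cases the time is $2^{O(K^2\log^2K)}|I|^{O(1)}$. The inequality $ab\le a^2+b^2$ gives the stated form. ∎

## 5 Solving Flow Programs

This section proves Proposition 2. We use one external algorithm besides linear programming: a mixed integer program with $r$ integer variables can be solved in time $r^{O(r)}$ times a polynomial in its size [14, 15].

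### 5.1 Splicing Solutions

The first tool combines different solutions block by block.

**Lemma 6.** *Let $P$ be a polytope in nonnegative variables with $k$ blocks, such that at most $w$ constraints cross each cut. Some variables are designated, and these lie in $[0,V]$ throughout $P$, where $V\ge1$. Each block has a list of at most $L$ patterns, which are value vectors for its designated variables.*

*Suppose that some point of $P$ matches a pattern in every block. For $0<\eta<1$, we can find a point of $P$ that is within $\eta$ of a pattern in every block, in the maximum norm. The time is $L(2kwV/\eta)^{O(w)}$ times a polynomial in the input size.*

*Proof.* Give each inequality a slack variable in the last block it involves, so that $P=\{x\ge0:Hx=h\}$. Let $\pi_i(x)$ be the contribution of blocks $1,\dots,i$ to $Hx$. Coordinates of $\pi_i$ that belong to non-crossing rows are constant on $P$. Hence $\pi_i(P)$ has dimension $r\le w$.

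Find vertices $z^0,\dots,z^r$ of $P$ whose images form a simplex in which every point of $\pi_i(P)$ has barycentric coordinates in $[-2,2]$. To do so, start with any vertices whose images are affinely spanning. While linear programming finds a vertex with a coordinate outside this range, exchange it for the corresponding $z^l$. Each exchange at least doubles the volume, so there are polynomially many exchanges.

Put $\rho=\eta/(kV)$. Cover the barycentric coordinates by closed grid cells of side $\rho/(w+1)$.

Form a layered graph whose nodes are the cells at each cut, with a single node at each end. Join a cell at cut $i-1$ to a cell at cut $i$ if some point of $P$ maps into both and matches a pattern in block $i$. This takes one linear program per pattern and pair of cells.

By assumption the graph has a path through all layers. Find one, and let $x^1,\dots,x^k\in P$ be the witnesses of its edges. For $i<k$, the points $\pi_i(x^i)$ and $\pi_i(x^{i+1})$ share a cell. Using the simplex of cut $i$,
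$$\pi_i(x^i)-\pi_i(x^{i+1})=\sum_l\Delta_l\,\pi_i(z^l),\qquad\sum_l\Delta_l=0,\qquad|\Delta_l|\le\frac\rho{w+1}.$$
Let $\bar z$ be the average of the $z^l$, and let $z=\bar z+\rho^{-1}\sum_l\Delta_lz^l$. Both lie in $P$. Let $u^i$ take blocks $1,\dots,i$ from $\bar z$ and the other blocks from $z$. Then
$$\rho\,(Hu^i-h)=\rho\,(\pi_i(\bar z)-\pi_i(z))=-\big(\pi_i(x^i)-\pi_i(x^{i+1})\big).$$

Let $x'$ take block $i$ from $x^i$, for every $i$. It matches all the chosen patterns, and
$$Hx'-h=\sum_{i<k}\big(\pi_i(x^i)-\pi_i(x^{i+1})\big).$$
The residuals cancel, so
$$\frac{x'+\rho\sum_{i<k}u^i}{1+\rho(k-1)}\in P.$$
The designated variables of this point differ from those of $x'$ by at most $\rho kV=\eta$. ∎

### 5.2 Separating Large and Small Arcs

Let $x^*\in P$ be the point assumed in Proposition 2. We cannot afford to guess which of its arc values are large. Instead we find a short list of arc sets, one of which is correct for a nearby flow. Put $\Theta=d^4+U$ and $V=d^2\Theta$.

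**Lemma 7.** *In time $d^{O(w)}$ times a polynomial, we can list $d^{O(w)}$ sets of non-rigid arcs with the following property. For some listed set $S$, there is an exact flow $x^{**}$ within $d^5$ of $x^*$ on every arc, such that $x_e^{**}\ge d^2$ on $S$ and $x_e^{**}\le V$ outside $S$.*

*Proof.* Call a node *heavy* if $n_\nu\ge d\Theta$. For an integer vector $\alpha'\in[-2d^3,2d^3]^{w}$, restricted to the rows of $A$, let $\mathcal Y(\alpha')$ be the set of integer arc vectors $y$ such that

- $0\le y\le d^2$, and $y$ vanishes on rigid arcs;
- the net outflow is $d$ at heavy nodes and 0 at all other non-root nodes;
- $Ay=\alpha'$.

List the union $S(\alpha')$ of the supports of these vectors. Membership of an arc is decided by dynamic programming over the blocks. A state records the partial sums of the crossing flow and side equations. There are $d^{O(w)}$ states, and $d^{O(w)}$ choices per block.

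Decompose the flow of $x^*$ into at most $d$ simple cycles and simple paths from supply nodes to the root, with positive integer multiplicities. Select those of multiplicity at least $\Theta$ that are cycles or start at a heavy node. They avoid rigid arcs, because $\Theta>U$. Every heavy node starts a selected path.

Let $y^0$ be a sum that uses each selected path or cycle between 1 and $d$ times, with exactly $d$ paths from each heavy node. Then $y^0\in\mathcal Y(Ay^0)$, and $d^3y^0\le x^*$ because $\Theta\ge d^4$.

Take $S=S(Ay^0)$. For each $e\in S$, choose $y^e\in\mathcal Y(Ay^0)$ that is positive on $e$. Define
$$x^{**}=x^*+d^2\sum_{e\in S}(y^e-y^0).$$
This preserves the flow equations, the side equations and the rigid values. It changes each arc by at most $d^5$, and it is at least $d^2$ on $S$.

Outside $S$ nothing changes. Only unselected paths and cycles pass there, and each has multiplicity below $d\Theta$. So the values there are at most $V$. ∎

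### 5.3 Rounding

*Proof of Proposition 2.* Guess the set $S$ of Lemma 7. Let $P'$ consist of the pairs $(x,x')$ in which $x\in P$ and $x'$ is a nonnegative arc vector satisfying the flow and side equations, with
$$|x'_e-x_e|\le d^5\ \text{ for all }e,\qquad x'_e\ge d^2\ \text{ on }S,\qquad x'_e\le V\ \text{ outside }S.$$
It contains $(x^*,x^{**})$. With $x'_e$ in the block of $x_e$, at most $2w$ constraints cross each cut.

*Few quantities control integrality.* Choose a spanning forest of $S$, ignoring directions. Call the other arcs of $S$ *chords*. Each chord $e$ has a fundamental circulation $g_e\in\{0,\pm1\}^S$, which is 1 on $e$ and 0 on the other chords. Its cycle has at most two arcs incident with the root, so $\|Ag_e\|_1\le4$.

Greedily choose a maximal set $D$ of chords such that the subset sums of $(Ag_e)_{e\in D}$ are all distinct. These sums are integer vectors of $\ell_1$-norm at most $4|D|$ in at most $w$ dimensions. Therefore
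$$2^{|D|}\le2^w\binom{4|D|+w}{w},$$
which implies $|D|\le8w$. So $D$ can be found in time $2^{O(w)}d^{O(1)}$.

By maximality, every chord $e$ satisfies
$$Ag_e=\sum_{f\in D}\kappa_{fe}\,Ag_f,\qquad\kappa_{fe}\in\{0,\pm1\}.$$
For $e\in D$ we take the trivial representation. Define a linear map $v$ by
$$v_f(x')=\sum_{\text{chords }e}\kappa_{fe}\,x'_e\qquad(f\in D).$$
We also write $v$ for the induced map on $P'$.

*Finding a nearly integral point.* Put $q=8d^3V$, and guess the residue class of $v(x^{**})$ modulo $q$. Let $\mathcal I$ be the set of integer vectors of this class that lie in $v(P')$.

Compute $z^0,\dots,z^r\in P'$ whose images lie in $\mathcal I$ and form an affine basis of its affine hull. This takes $O(w^2)$ mixed integer programs with $|D|$ integer variables. Indeed, for each integer equation of the current affine hull, we test whether a point of $\mathcal I$ violates it by at least 1 in either direction.

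Add to $P'$ the at most $8w$ equations stating that $v$ lies in the affine hull of $\mathcal I$. The resulting polytope still contains $(x^*,x^{**})$.

Apply Lemma 6 to it with $\eta=1/(8d^2)$. The designated variables are the $x'_e$ outside $S$. The patterns of a block are the vectors with entries in $\{0,\dots,V\}$ whose rigid part is in the block's list. There are at most $(V+1)^w$ of them. Let $z$ be the point obtained.

The vectors $u_l=(v(z^l)-v(z^0))/q$ are integral, and for some reals $\beta_l$,
$$(1-r/q)\big(v(z)-v(z^0)\big)=\sum_{l=1}^r\beta_lu_l.$$
Put $\theta_l=\lceil\beta_l\rceil-\beta_l$ and
$$(x,x')=\Big(1-\frac rq\Big)z+\frac1q\sum_{l=1}^r\big((1-\theta_l)z^0+\theta_lz^l\big)\in P'.$$
Then $v(x')=v(z^0)+\sum_l\lceil\beta_l\rceil u_l$ is integral. Outside $S$, the vector $x'$ is within $\eta+dV/q=1/(4d^2)$ of the patterns.

*Making it integral.* With $\{\cdot\}$ denoting the fractional part, let
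$$x''=x'-\sum_{\text{chords }e\notin D}\{x'_e\}\Big(g_e-\sum_{f\in D}\kappa_{fe}g_f\Big).$$
This preserves the flow equations, the side equations, $v$, and all values outside $S$. The chords outside $D$ are now integral. Since $v(x'')$ is integral, so are the chords in $D$.

Deleting a forest arc splits its tree in two, and one part avoids the root. Summing the flow equations of that part expresses the arc as an integer plus a signed sum of non-forest arcs. Hence every coordinate of $x''$ is within $1/(4d)$ of an integer.

Round $x''$ to the nearest integer vector $\hat x$. The left side of each flow or side equation changes by at most $1/2$. Both sides are now integers, so the equation holds exactly. Outside $S$, the vector $\hat x$ equals the patterns, so the lists are respected.

Finally,
$$\|\hat x-x'\|_\infty\le\frac{(d+1)^2}4+\frac1{4d}\le d^2.$$
Thus $\hat x\ge0$ on $S$ as well, and $\hat x$ is within $d^5+d^2\le d^6$ of $x$ on every arc.

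There are $d^{O(w)}q^{8w}$ guesses, and each takes time $(dU)^{O(w)}$ times a polynomial. A wrong guess either fails or also produces a valid output. ∎

## 6 Lower Bound

We encode a problem of size $n$ using only $O(\sqrt n)$ distinct speeds and accuracy $\epsilon=\Theta(1/\sqrt n)$.

### 6.1 Three-Dimensional Matching

An instance consists of disjoint sets $X,Y,Z$ of equal size and $n$ triples in $X\times Y\times Z$. Every element lies in one, two or three triples. We ask whether some of the triples cover every element exactly once.

Under ETH this cannot be decided in time $2^{o(n)}$. For completeness we recall the standard argument. ETH excludes time subexponential in the number of clauses for 3-SAT [10]. Take the variable and clause gadgets of the classical reduction [7], without its garbage collection. Their internal elements can be covered by disjoint triples exactly when the formula is satisfiable. Make three copies with cyclically rotated coordinates, and add one triple joining the three copies of each literal element. This instance has linear size and the required degrees.

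Consider the incidence graph between triples and elements, and put $g=9\lceil\sqrt n\rceil$.

**Lemma 8.** *In polynomial time, the triples and the elements can be coloured from $\{1,\dots,g\}$ so that all edges $e=(t,u)$ receive distinct labels $(i(e),j(e))=(\mathrm{colour}(t),\mathrm{colour}(u))$.*

*Proof.* Colour the triples greedily so that intersecting triples differ and each colour is used at most $\lceil\sqrt n\rceil$ times. At most $6+\sqrt n$ colours are ever forbidden.

Say that two elements conflict if they lie in triples of the same colour, possibly the same triple. Each element conflicts with fewer than $g$ others, so we can colour the elements greedily with conflicting elements different. Two edges with the same label then have the same element, and hence the same triple. ∎

### 6.2 Construction

Let $k(v)$ be the colour of $v$ for a triple, and $g$ plus the colour for an element. The vertices with equal $k(v)$ form a *class*. By Lemma 8, a class has at most $g$ vertices. Number them by $\mathrm{pos}(v)\in\{1,\dots,g\}$.

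Give an element $u$, and each of its edges $e$, the *amplitude* $a_u=a_e$. It is $1,1,-2$ for $X,Y,Z$, respectively. Put $B=10^5g$ and
$$s_v=4B+100k(v),\quad\omega_v=3B+10\,\mathrm{pos}(v),\quad r_e=\frac{B+100j(e)}{4B},\quad\pi_e=B+10i(e).$$

For each vertex $v$ and incident edge $e$, create a processor $\mu=(v,e)$ of speed $s_v$. Define
$$\alpha_\mu=10\lceil r_es_v/10\rceil,\qquad\beta_\mu=\alpha_\mu+\pi_e.$$

We also define offsets $o_\mu$ and $z_\mu$. At a triple, $o_\mu=z_\mu$ equals $0,1,2$ on its edges to $X,Y,Z$, respectively. At an element $u$, all $o_\mu$ are 0, one $z_\mu$ is 0, and the other $z_\mu$ equal $a_u$.

The tasks are as follows. A window $[a,b]$ stands for $\gamma^{in}=a$ and $\gamma^{out}=1-b$.

| Task | Cost | Window |
|---|---|---|
| head of $\mu=(v,e)$ | $\alpha_\mu$ | $[0,\ \alpha_\mu/s_v]$ |
| wire of $\mu$ | $\omega_v+o_\mu-\beta_\mu$ | $[(\beta_\mu-2)/s_v,\ (\omega_v+o_\mu+2)/s_v]$ |
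| tail of $\mu$ | $s_v-\omega_v-z_\mu$ | $[(\omega_v+z_\mu)/s_v,\ 1]$ |
| two links of edge $e$ | $\pi_e$ and $\pi_e+a_e$ | $[r_e,\ 1]$ |

All these costs are integers between $0.997B$ and $1.003B$. Their sum is
$$\sum_\mu s_v+\sum_\mu(o_\mu-z_\mu)+\sum_ea_e=\sum_\mu s_v+\sum_ua_u=\sum_\mu s_v.$$

Give the source and sink cost 0. Add one *special* processor of speed $4B+300g$, and one special task of that cost with $\gamma^{in}=\gamma^{out}=2$. The ratio of the speeds is below $1.001$. Put $\epsilon=1/(100B)$.

**Lemma 9.** *If a perfect matching exists, there is a schedule of length 1.*

*Proof.* Put the source, the sink and the special task on the special processor. For an edge $e=(t,u)$, set $(\xi_{t,e},\xi_{u,e})=(a_e,0)$ if $t$ is chosen, and $(0,a_e)$ otherwise. At each vertex, the multiset of values $o_\mu+\xi_\mu$ equals the multiset of values $z_\mu$.

On $\mu=(v,e)$, run without idle time its head, the link of $e$ with cost $\pi_e+\xi_\mu$, its wire, and a tail of $v$ with offset $o_\mu+\xi_\mu$. The total cost is $s_v$, and all windows are met. ∎

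**Lemma 10.** *If there is a schedule of length at most $1+\epsilon$, then a perfect matching exists.*

*Proof.* Note that $s\epsilon<0.05$ for every speed $s$. The special task must share its processor with the source and the sink. It fits only on the special processor, where it leaves no room for another branch task. All other tasks are therefore remote and obey their windows, with right ends extended by $\epsilon$.

Costs and speeds are integers, and total cost equals total speed. So each remote processor has load exactly equal to its speed $s$, and hence it has four tasks. A task preceded by work $W$ starts in $[W/s,\,W/s+\epsilon]$.

*Order and speeds.* Every task takes time at least $0.24$. Heads run within $[0,0.26]$, wires within $[0.49,0.76]$ and tails within $[0.74,1.01]$. Each processor thus has at most one task of each of these kinds, and by counting it has exactly one. Its fourth task is a link, which fits only between the head and the wire.

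A head, wire or tail of cost $p$ made for speed $s$ has an extended window shorter than $(p+5)/s$. On a slower class it would take time at least $p/(s-100)>(p+24)/s$. So it runs in its own class or a faster one. Counting class by class shows that it runs in its own.

*Links.* Rename the processors within each class so that $\mu=(v,e)$ runs the wire of $\mu$. Let its head have cost $\alpha'_\mu$, and let its link belong to edge $e'$.

By the wire's window, the work before the wire is $\beta_\mu+\xi_\mu$ for an integer $\xi_\mu$ with $|\xi_\mu|\le2$. All values $\alpha,\beta,\pi$ are multiples of 10. Hence the link has cost $\pi_{e'}+\xi_\mu$, and
$$\pi_{e'}=\pi_e+\Delta_\mu,\qquad\Delta_\mu=\alpha_\mu-\alpha'_\mu.$$
Every edge occurs twice as $e$ and twice as $e'$. Summing squares gives
$$\sum_\mu\big(2\pi_e\Delta_\mu+\Delta_\mu^2\big)=0.$$
In a class of elements, all heads have the same cost, so $\Delta_\mu=0$. In a class of triples, $\pi_e$ is constant and the $\Delta_\mu$ sum to zero. The linear term therefore vanishes, and every $\Delta_\mu$ is zero. In particular $i(e')=i(e)$.

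The release time of the link gives $r_{e'}s_v\le\alpha_\mu+0.05<r_es_v+11$. Increasing $j$ by one increases $r_es_v$ by at least 100, so $j(e')\le j(e)$. Both sides have the same sum over all processors, so equality holds. By Lemma 8, $e'=e$. The two processors of an edge thus have shifts $\xi$ equal to 0 and $a_e$, in some order.

*Tails.* The work before the tail on $\mu$ is $\omega_v+o_\mu+\xi_\mu$. It also equals $\omega_{v'}+z_{\mu'}$, where the tail belongs to $\mu'$ at a vertex $v'$ of the same class. The offsets differ by at most 6, so $v'=v$. At every vertex, the multisets of values $o_\mu+\xi_\mu$ and $z_\mu$ therefore coincide.

At a triple, the three shifts sum to zero. They are thus $(0,0,0)$ or $(1,1,-2)$. Choose the triples of the second kind. At an element, exactly one shift is zero, so exactly one of its triples is chosen. ∎

**Theorem 2.** *Unless ETH fails, no deterministic approximation scheme for $Q|fork\text{-}join,c_{ij}|C_{max}$ runs in time $2^{o(1/\epsilon^2)}|I|^{O(1)}$, even when $s_{max}/s_{min}\le1.001$. The same holds for minimising $\max_j(C_j+q_j)$ with release times.*

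*Proof.* The instance has size polynomial in $n$, and $1/\epsilon=O(\sqrt n)$. By Lemmas 9 and 10, such a scheme would decide three-dimensional matching in time $2^{o(n)}$. For the second problem, omit the source, the sink, the special task and the special processor. ∎

## 7 Conclusion

Fork-join scheduling on related processors has an EPTAS with no restriction on the speeds. Under ETH, its exponent is optimal up to a factor of $\log^2(1/\epsilon)$. The same bounds hold for independent tasks with release and delivery times.

Closing the logarithmic gap remains open. Our lower bound uses about $1/\epsilon$ distinct speeds, so it also leaves open whether homogeneous processors, or a fixed number of speeds, allow a smaller power of $1/\epsilon$.
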